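# Who Moves First? A Sharp Momentum Threshold for Heavy Ball in Smooth Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When two players alternate in a fixed order, heavy ball converges on bilinear games for every momentum $\beta\in(-1,0)$, provided the step size is small. We determine how much of this survives when the first mover may change between rounds. For every $\beta>-1/(\pi-1)\approx-0.467$ and every step size, we construct a strongly-convex-strongly-concave game in two variables on which periodically swapping the first mover causes exponential divergence.

This constant is sharp. For $-1<\beta<-1/(\pi-1)$ and step sizes at most $c(\beta)/L$, heavy ball converges on every unconstrained $L$-smooth convex-concave game with a saddle point, whoever moves first in each round. We also find the threshold when a fraction of the rounds, in bounded bursts, is simultaneous, and we compute the exact small-step limit of the worst-case sum of squared gradient norms. Finally, no momentum is safe if one player may lead by two moves and the other by one.

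## 1. Introduction

Heavy ball momentum (Polyak, 1964) behaves differently in games than in minimization. On bilinear games it diverges under simultaneous updates, but converges when negative momentum is combined with alternating updates (Gidel et al., 2019; Zhang & Yu, 2020). Feng et al. (2025) explained this through continuous-time models. They showed that alternation improves local convergence when the interaction between the players dominates. They also argued that smaller momentum and alternation both reduce the average squared gradient norm along a trajectory, which they call the average slope.

Their alternating model is asymmetric: the extra regularization acts only on the player who moves second. There are therefore two alternating models, one for each order, and both are stable on bilinear games when the momentum is negative and the step is small. Players who merely agree to move once per round may switch between these models, and may occasionally move at the same time. This raises a question:

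*How negative must the momentum be for the benefit of alternation to survive changes in the update rule?*

We answer this question exactly for unconstrained smooth convex-concave games. Throughout, gradients are exact, and both players use the same constant step size $h$ and momentum $\beta\in(-1,1)$.

### 1.1 Summary of Contributions

Suppose that at most a fraction $\rho<1$ of the rounds is simultaneous, up to a fixed burst allowance, and that the first mover is arbitrary in the other rounds. The critical momentum is

$$
\beta_*(\rho)=-\frac{2+(\pi-2)\rho}{2(\pi-1)-(\pi-2)\rho}.
$$

It decreases from $-1/(\pi-1)$ at $\rho=0$ to $-1$ as $\rho\to1$.

- **Lower Bounds.** For $\beta>\beta_*(\rho)$, every step size fails on some strongly-convex-strongly-concave quadratic game in two variables (Corollary 4.2). These games satisfy the structural assumptions of the local analysis of Feng et al. (2025). If the difference between the players' move counts may range over $\{-1,0,1,2\}$, every pair $(h,\beta)$ fails on some bilinear game (Theorem 4.3).

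- **Matching Global Convergence.** For $\beta<\beta_*(\rho)$ and $h\le c/L$, the iterates converge on every $L$-smooth convex-concave game with a saddle point. The constant $c$ does not depend on the game or its dimension. For $\mu$-strongly-convex-strongly-concave games, $h=c/L$ gives complexity $O((L/\mu)\log(1/\epsilon))$ (Theorem 5.2).

- **Exact Worst-Case Slope.** The worst-case sum of squared gradient norms is infinite for $\beta\ge\beta_*(\rho)$. Below the threshold we find its exact leading constant as $hL\to0$ (Theorem 5.1).

### 1.2 Related Works

**Momentum in Min-Max Games.** Gidel et al. (2019) introduced negative momentum for games, and Zhang & Yu (2020) found its exact stability region on bilinear games. The closest global result is due to Shugart, Wang & Altschuler (2026). For a fixed alternating order, $\beta=-1/2$ and $h=1/(5L)$, they prove $h^2\sum_n\|\nabla f(z_n)\|^2\le12\|z_0-z^*\|^2$ on smooth convex-concave games. They also obtain complexity $O((L/\mu)\log(1/\epsilon))$ in the strongly-convex-strongly-concave case.

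We obtain the same orders of convergence with an arbitrary first mover, and identify exactly the momenta for which such a gradient bound is possible. Unlike theirs, our step size constant is not explicit.

**Update Rules.** Bailey et al. (2020), Rosca et al. (2021) and Lee et al. (2024) compare simultaneous updates with a fixed alternating order. Feng, Ou & Wang (2026) extend the continuous-time approach to Adam. Shugart & Altschuler (2025) design time-varying step sizes, and Adibi et al. (2023) study delayed gradients for descent-ascent and extragradient. We know of no earlier momentum threshold for a changing first mover.

**Techniques.** Our examples use parametric resonance under a square wave, a classical mechanism (Meissner, 1918). It is also well known that switching between stable systems can cause instability (Liberzon, 2003).

The upper bound uses the shifted heavy ball iterate of Ghadimi et al. (2015). Like Shugart, Wang & Altschuler (2026), it applies convexity and concavity at points that mix strategies from different rounds. They use consecutive rounds to build a quadratic Lyapunov function. We use rounds at all distances and combine them through a bilinear Fourier multiplier, decomposed in the manner of Coifman & Meyer (1978).

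### 1.3 Organization

Section 2 defines the setting, and Section 3 explains the threshold through continuous-time models. Section 4 gives the lower bounds and Section 5 the matching upper bounds. The appendices contain the proofs.

## 2. Preliminaries

**Min-Max Games.** We consider $\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}f(x,y)$ and write $z=(x,y)$. Let $\mathcal G_L$ be the class of payoffs, in any dimensions, that are convex in $x$ and concave in $y$, have an $L$-Lipschitz gradient, and have a saddle point $z^*$. A payoff is $\mu$-SCSC if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Heavy Ball Momentum.** A *schedule* is a sequence $s_n\in\{+1,-1,0\}$. In round $n$, player $x$ moves first if $s_n=+1$, player $y$ moves first if $s_n=-1$, and they move simultaneously if $s_n=0$. The update is

$$
\begin{aligned}
x_{n+1}&=x_n-h\nabla_xf(x_n,\hat y_n)+\beta(x_n-x_{n-1}),\\
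y_{n+1}&=y_n+h\nabla_yf(\hat x_n,y_n)+\beta(y_n-y_{n-1}),
\end{aligned}
\tag{HB}
$$

where $\hat z_n=(\hat x_n,\hat y_n)$ equals $(x_{n+1},y_n)$, $(x_n,y_{n+1})$ or $(x_n,y_n)$ for $s_n=+1$, $-1$ or $0$, respectively. Unless stated otherwise, $z_{-1}=z_0$. The methods Sim-HB and Alt-HB of Feng et al. (2025) are the schedules $s\equiv0$ and $s\equiv+1$.

**Definition 2.1.** Let $\rho\in[0,1)$ and $B\ge1$. A *$(\rho,B)$-schedule* has at most $\rho T+B$ simultaneous rounds among any $T$ consecutive rounds.

Every schedule without simultaneous rounds is a $(0,1)$-schedule. Our upper bounds hold for each admissible sequence, so they also cover random and adaptively chosen ones.

**Notation.** We write

$$
\eta=\frac h{1-\beta},\qquad \tau=\frac\beta{1-\beta},\qquad
\Gamma=-2\tau-\rho-\frac2\pi(1-\rho).
$$

Then $\tau>-1/2$, and $\Gamma$ has the same sign as $\beta_*(\rho)-\beta$. We also use the indefinite bilinear form $[z,z']=x^\top x'-y^\top y'$.

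## 3. Continuous-Time Models

This section is motivation and is not used in the proofs. The simultaneous model of Feng et al. (2025) is $\dot x=-\nabla_x\mathcal F$, $\dot y=\nabla_y\mathcal F$, with

$$
\mathcal F=\frac f{1-\beta}+\frac{h(1+\beta)}{4(1-\beta)^3}\left(\|\nabla_xf\|^2-\|\nabla_yf\|^2\right).
$$

Their model for $s=+1$ adds $-\frac h{2(1-\beta)^2}\nabla_y\|\nabla_xf\|^2$ to $\dot y$. Exchanging the players gives the model for $s=-1$. On a bilinear game, the three models satisfy

$$
\frac{d}{dt}\|z\|^2=\frac h{(1-\beta)^2}\Big((2\tau+1-|s|)\|\nabla f\|^2-s\big(\|\nabla_xf\|^2-\|\nabla_yf\|^2\big)\Big).
\tag{1}
$$

On $f=xy$ the iterates rotate almost uniformly. At angle $\theta$, the last term in (1) equals $s\cos(2\theta)\|\nabla f\|^2$. For a fixed order it averages to zero. An order that follows the sign of $\cos2\theta$ raises the average coefficient to the mean of $|\cos2\theta|$, which is $2/\pi$. With a fraction $\rho$ of simultaneous rounds, the total average coefficient becomes $-\Gamma$.

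This calculation does not explain why a nonlinear game cannot be worse. Since $2\tau>-1$, the right side of (1) can be made positive wherever one player's gradient is much larger than the other's. A trajectory that stayed in such regions would defeat every momentum. The main work in Section 5 is to show that convex-concave games do not allow this.

## 4. Analysis of Local Dynamics

For an integer $K$ and $a\in[0,1]$, consider the game on $\mathbb R\times\mathbb R$

$$
f(x,y)=\frac\delta\eta\Big(xy+\frac{a\delta}2(x^2-y^2)\Big),\qquad \delta=\frac\pi{2K}.
\tag{2}
$$

Its iterates make about a quarter turn every $K$ rounds.

### 4.1 Swapping the First Mover

We swap the first mover every $K$ rounds and spread the simultaneous rounds evenly:

$$
s_n=(1-\chi_n)(-1)^{\lfloor n/K\rfloor},\qquad \chi_n=\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor.
\tag{3}
$$

This is a $(\rho,1)$-schedule. For $\rho=0$ it is periodic and has no simultaneous rounds.

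**Theorem 4.1.** *Let $\beta\in(-1,1)$ and $\rho\in[0,1)$. There are $K_0$ and $C$, depending only on $\beta$ and $\rho$, with the following property. For all $h>0$, $K\ge K_0$ and $a\in[0,1]$, the iterates on game (2) with schedule (3) and $z_0=(1,-1)$ satisfy*

$$
\left|\log\frac{\|z_n\|}{\|z_0\|}+n\delta^2\Big(a+\frac\Gamma2\Big)\right|\le C(\delta+n\delta^3)\qquad\text{for all }n\ge0.
$$

*For the fixed orders $s\equiv+1$ and $s\equiv-1$, the same estimate holds with $-2\tau$ in place of $\Gamma$.*

When $\Gamma<0$, taking $a=\min\{1,|\Gamma|/4\}$ and $K$ large gives the following.

**Corollary 4.2.** *Let $\beta>\beta_*(\rho)$. For all $h,L>0$, there are an SCSC quadratic game in $\mathcal G_L$ on $\mathbb R\times\mathbb R$, an initial point and a $(\rho,1)$-schedule for which (HB) diverges exponentially. If also $\beta\le0$, both fixed alternating orders converge exponentially on the same game from the same point.*

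The gradient flow of (2) has Jacobian eigenvalues $(\delta/\eta)(-a\delta\pm\mathrm i)$. For $a>0$ and large $K$, the game therefore satisfies Assumptions 4.4 and 4.5 of Feng et al. (2025), as well as the rank condition of their Theorem 4.9. Since the dynamics are linear, divergence occurs from points arbitrarily close to the equilibrium.

### 4.2 Limits of Other Update Rules

Under a schedule, the number of $x$-moves minus the number of $y$-moves stays in $\{-1,0,1\}$. Allowing one more value removes the safe range of momenta entirely. In the next theorem, each letter denotes one heavy ball update of that player against the opponent's current strategy, with the player's own last displacement in the momentum term.

**Theorem 4.3.** *Let $\beta\in(-1,1)$ and $h>0$. For all sufficiently large $K$, repeating the sequence of moves*

$$
x\,(xy)^K\,y\,(yx)^{K-1}
$$

*causes exponential divergence from $(1,-1)$ on game (2) with $a=0$. The difference between the move counts stays in $\{-1,0,1,2\}$.*

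One might instead choose the schedule to help the algorithm. Over the class $\mathcal G_L$, this cannot rescue positive momentum.

**Proposition 4.4.** *Let $\beta\in(0,1)$ and $h>0$. For all sufficiently small $\sigma>0$, (HB) on $f=\sigma x^\top y$ with $x_0=(1,0)$ and $y_0=(0,1)$ diverges exponentially under every schedule.*

The results of this section are proved in Appendix A.

## 5. Implicit Gradient Regularization

### 5.1 The Worst-Case Slope

Feng et al. (2025) measure regularization by averaging $\|\nabla f(z_n)\|^2$ along the trajectory. We study the worst case of the corresponding sum,

$$
\mathcal S(h)=\sup\ \frac{h^2}{\|z_0-z^*\|^2}\sum_{n=0}^\infty\|\nabla f(z_n)\|^2 .
$$

The supremum is over all $f\in\mathcal G_L$, saddle points $z^*$, initial points $z_0\ne z^*$ and $(\rho,B)$-schedules.

**Theorem 5.1.** *Fix $\beta\in(-1,1)$, $\rho\in[0,1)$, $B\ge1$ and $L>0$.*

1. *If $\beta\ge\beta_*(\rho)$, then $\mathcal S(h)=\infty$ for every $h>0$.*
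2. *If $\beta<\beta_*(\rho)$, then $\mathcal S(h)\ge(1-\beta)^2/\Gamma$ for every $h>0$, and*

$$
\lim_{h\to0}\mathcal S(h)=\frac{(1-\beta)^2}{\Gamma}.
$$

**Theorem 5.2.** *Let $-1<\beta<\beta_*(\rho)$. There are $c,C>0$, depending only on $\beta,\rho,B$, such that the following holds for every $f\in\mathcal G_L$, every $0<h\le c/L$ and every $(\rho,B)$-schedule. The iterates converge to a saddle point, and*

$$
\frac1N\sum_{n<N}\|\nabla f(z_n)\|^2\le\frac{C\|z_0-z^*\|^2}{h^2N}.
$$

*If $f$ is $\mu$-SCSC, then also $\|z_n-z^*\|^2\le Ce^{-ch\mu n}\|z_0-z^*\|^2$.*

For example, $\beta=-1/2$ is safe at small step sizes when $\rho<\frac{2(\pi-3)}{3(\pi-2)}\approx0.083$. In contrast, $\beta=-0.4$ is unsafe even without simultaneous rounds.

The limit in Theorem 5.1 increases with $\rho$. It also increases with $\beta$. To see this, put $u=1-\beta<2$ and $F=\rho+\frac2\pi(1-\rho)>\frac12$. The limit equals $u^3/((2-F)u-2)$, whose derivative in $u$ has the sign of $(2-F)u-3<0$.

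Thus smaller momentum and more alternation both lower the limiting worst-case slope. This is a worst-case form of the thesis of Feng et al. (2025) for convex-concave games. It does not compare two momenta on one particular game.

### 5.2 Why Nonlinear Games Are No Worse

The gain available from choosing the first mover is $\big|\|\nabla_xf\|^2-\|\nabla_yf\|^2\big|$. Along a curve $\zeta$ that follows the gradients, this is proportional to $|[\dot\zeta,\dot\zeta]|$. Define

$$
W_\zeta(t,t')=[\zeta(t),\dot\zeta(t')]-[\dot\zeta(t),\zeta(t')],\qquad
\Omega(\zeta)=\sup_{u\in\mathbb R}\int_{\mathbb R}|W_\zeta(t,t+u)|\,dt.
$$

The function $W_\zeta$ vanishes along the gradient flow of a bilinear game. The next lemma says that a slowly varying curve can exceed the ratio $2/\pi$ only by making $\Omega$ large.

**Lemma 5.3.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, independent of the dimensions, with the following property. If $\zeta:\mathbb R\to\mathbb R^{d_1}\times\mathbb R^{d_2}$ is a Schwartz function whose Fourier transform is supported in $[-\omega,\omega]$, then*

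$$
\int\big|[\dot\zeta,\dot\zeta]\big|\,dt\le\Big(\frac2\pi+\varepsilon\Big)\int\|\dot\zeta\|^2dt+C_\varepsilon\,\omega\,\Omega(\zeta).
$$

Appendix B proves the lemma. Appendix C uses convexity and concavity to bound $\Omega$ for an interpolation of the iterates, and deduces both theorems.

## 6. Conclusions and Future Directions

On bilinear games, any negative momentum stabilizes a fixed alternating order at small step sizes. An arbitrary first mover shifts the threshold from $0$ to $-1/(\pi-1)$, and this threshold is exact for the whole smooth convex-concave class.

We have not determined the largest admissible step size. At $\beta=\beta_*(\rho)$ we have ruled out a uniform bound on the sum of squared gradient norms, but have not decided whether the iterates converge. Constraints and stochastic gradients also remain open.

## A. Proofs of Theorems 4.1 and 4.3 and Proposition 4.4

In this appendix, constants depend only on $\beta$ and $\rho$, and $\delta$ is sufficiently small. Put $\gamma=(\tau-a)\delta^2$.

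### A.1 The Effect of One Round

This subsection does not use the relation $\delta=\pi/(2K)$. Call a move of one player, or a simultaneous move of both, a *step*. In all the orders considered, each player moves at least once in any four consecutive steps.

Let $u,v$ be the latest displacements of $x,y$, initially zero. Put $X=x+\tau u$, $Y=y+\tau v$ and $Z=X+\mathrm iY$. On game (2), moves of $x$ and of $y$ act respectively by

$$
\begin{aligned}
u'&=\beta u-(1-\beta)(\delta y+a\delta^2x),&X'&=X-\delta y-a\delta^2x,\\
v'&=\beta v+(1-\beta)(\delta x-a\delta^2y),&Y'&=Y+\delta x-a\delta^2y.
\end{aligned}
$$

**Lemma A.1.** *Suppose that initially $Z\ne0$, and let $\epsilon_k=\delta^3+\delta^2|\beta|^{\lfloor k/4\rfloor}$, with $0^0=1$. At all times, $Z\neq0$ and $|x+\mathrm iy-Z|=O(\delta|Z|)$. In step $k\ge0$, each player who moves does so according to*

$$
X'=X-\delta Y+\gamma X+O(\epsilon_k|Z|),\qquad Y'=Y+\delta X+\gamma Y+O(\epsilon_k|Z|).
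$$

*Proof.* Let $e_x=|u+\delta Y|/|Z|$ and $e_y=|v-\delta X|/|Z|$. Initially both are at most $\delta$. While both are at most $2\delta$, we have $|u|,|v|\le3\delta|Z|$, and one step changes $Z$ by $O(\delta|Z|)$.

If $x$ moves, then $u'+\delta Y'=\beta(u+\delta Y)+O(\delta^2|Z|)$, so $e_x'\le|\beta|e_x+O(\delta^2)$. Otherwise $e_x'\le e_x+O(\delta^2)$. The same holds for $y$. After $k$ steps, therefore,

$$
e_x,e_y\le\delta|\beta|^{\lfloor k/4\rfloor}+O(\delta^2)\le2\delta,
$$

which closes the induction. It follows that $\delta y=\delta Y-\tau\delta^2X+O(\epsilon_k|Z|)$ and $\delta x=\delta X+\tau\delta^2Y+O(\epsilon_k|Z|)$. Substituting these proves the lemma. ∎

In a round with $s=+1$, player $y$ sees the new $X$, which adds $-\delta^2Y$ to $Y'$. For $s=-1$, the term $-\delta^2X$ is added to $X'$. A round starting at step $k$ thus acts by

$$
Z'=\Big(1+\mathrm i\delta+\gamma-\frac{|s|\delta^2}2\Big)Z+\frac{s\delta^2}2\bar Z+O(\epsilon_k|Z|).
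\tag{4}
$$

With $\theta=\arg Z$, this gives

$$
\log\frac{Z'}Z=\mathrm i\delta+\gamma+\frac{(1-|s|)\delta^2}2+\frac{s\delta^2}2e^{-2\mathrm i\theta}+O(\epsilon_k).
\tag{5}
$$

The errors $\epsilon_k$ sum to $O(\delta^2)$ over any $O(1/\delta)$ consecutive steps.

### A.2 Proof of Theorem 4.1

Consider the block of rounds $jK,\dots,(j+1)K-1$. Write its initial angle as $-\pi/4+j\pi/2+\varphi_j$, so that $\varphi_0=0$. By (5), after $k\le K$ rounds the angle has increased by $k\delta+O(\delta)$. At that time,

$$
(-1)^je^{-2\mathrm i\theta}=\mathrm ie^{-2\mathrm i\varphi_j}e^{-2\mathrm ik\delta}+O(\delta).
$$

Sums of $\chi_n-\rho$ over intervals are bounded by $1$ in absolute value. Summation by parts gives

$$
\delta\sum_{k<K}(1-\chi_{jK+k})e^{-2\mathrm ik\delta}=(1-\rho)\int_0^{\pi/2}e^{-2\mathrm it}dt+O(\delta)=-\mathrm i(1-\rho)+O(\delta).
$$

Summing (5), the change in $\log Z$ over the block is

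$$
\frac{\mathrm i\pi}2+K\Big(\gamma+\frac{\rho\delta^2}2\Big)+b\delta e^{-2\mathrm i\varphi_j}+O(\delta^2),\qquad b=\frac{1-\rho}2>0.
\tag{6}
$$

The imaginary part yields $|\varphi_{j+1}-\varphi_j+b\delta\sin2\varphi_j|\le C_0\delta^2$ for a constant $C_0$. For small $\delta$, the map $\varphi\mapsto\varphi-b\delta\sin2\varphi$ is odd and increasing. Also, $\sin2\varphi\ge\varphi$ on $[0,\pi/4]$. Hence $|\varphi_j|\le C_0\delta/b$ implies

$$
|\varphi_{j+1}|\le(1-b\delta)\frac{C_0\delta}b+C_0\delta^2=\frac{C_0\delta}b.
\tag{7}
$$

So $\varphi_j=O(\delta)$ for every $j$. Using $\delta=2K\delta^2/\pi$, the real part of (6) is

$$
K\delta^2\Big(\tau-a+\frac\rho2+\frac{1-\rho}\pi\Big)+O(\delta^2)=-K\delta^2\Big(a+\frac\Gamma2\Big)+O(K\delta^3).
$$

Within a block, $\log|Z|$ varies by $O(\delta)$. Moreover, $\log\|z_n\|=\log|Z|+O(\delta)$ by Lemma A.1. This proves the first estimate.

For a fixed order, sum (5) over blocks of $2K$ rounds. Since $\sum_{k<2K}e^{-2\mathrm ik\delta}=0$, each block changes $\log|Z|$ by $2K\gamma+O(\delta^2)$. This proves the second estimate. ∎

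### A.3 Proof of Theorem 4.3

By Lemma A.1, a single move changes $\log Z$ by $\frac{\mathrm i\delta}2(1\mp e^{-2\mathrm i\theta})+O(\delta^2)$, with the upper sign for $x$ and the lower sign for $y$.

Let period $j$ start at angle $-\pi/4+j\pi+\varphi_j$, and put $E=\frac\delta2e^{-2\mathrm i\varphi_j}$. Apply the single-move formula and (6) with $\rho=0$. Up to errors $O(\delta^2)$, the four parts $x$, $(xy)^K$, $y$ and $(yx)^{K-1}$ change $\log Z$ by

$$
\frac{\mathrm i\delta}2+E,\qquad \frac{\mathrm i\pi}2+K\gamma+E,\qquad \frac{\mathrm i\delta}2+E,\qquad \mathrm i\Big(\frac\pi2-\delta\Big)+K\gamma+E.
$$

Here we used that a phase change of $O(\delta)$ changes $E$ by $O(\delta^2)$, and that omitting one round subtracts $\mathrm i\delta+O(\delta^2)$.

The total is $\mathrm i\pi+\pi\tau\delta+2\delta e^{-2\mathrm i\varphi_j}+O(\delta^2)$. The induction (7), now with $b=2$, gives $\varphi_j=O(\delta)$. Each period therefore increases $\log|Z|$ by $(2+\pi\tau)\delta+O(\delta^2)$. This is bounded below by a positive multiple of $\delta$, because $2+\pi\tau>2-\pi/2>0$. Within a period, $\log|Z|$ varies by $O(\delta)$, so the iterates diverge exponentially.

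The difference of the move counts is $1$ or $2$ during $x(xy)^K$, and $0$ or $-1$ during the rest of the period. ∎

### A.4 Proof of Proposition 4.4

Fix a schedule, and take $a=0$ and $\delta=\eta\sigma$. For the scalar game, let $M_n$ be the real-linear map from the initial value of $Z$ to its value after $n$ rounds. It is invertible by Lemma A.1.

Estimate (4) holds uniformly over initial values, so it approximates $M_{n+1}M_n^{-1}$ in operator norm. Consequently,

$$
\det(M_{n+1}M_n^{-1})=1+2\tau\delta^2+(1-|s_n|)\delta^2+O(\epsilon_n).
$$

It follows that $\log\det M_n\ge2n\tau\delta^2-O(\delta^2+n\delta^3)$, where $\tau>0$.

The game in the proposition consists of two scalar copies, started at $Z=1$ and $Z=\mathrm i$. Therefore

$$
\|z_n\|^2=(1+O(\delta))\|M_n\|_F^2\ge(2-O(\delta))\det M_n,
$$

which grows exponentially. ∎

## B. Proof of Lemma 5.3

Replacing $\zeta(t)$ by $\zeta(t/\omega)$ divides both integrals by $\omega$ and leaves $\Omega$ unchanged. We may therefore assume $\omega=1$.

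Write $\zeta(t)=\int\hat\zeta(\xi)e^{\mathrm i\xi t}d\xi$. Extend $[\cdot,\cdot]$ bilinearly to complex vectors, so that $|[p,q]|\le\|p\|\|q\|$. We split $g=[\dot\zeta,\dot\zeta]$ into a part that pairs nearly equal frequencies and a remainder controlled by $W_\zeta$.

**Step 1: Nearly equal frequencies.** Put $r=\varepsilon/(2\pi)$. Choose a real $\psi\in C_c^\infty((1-r,1+r))$ with $\int_0^\infty\psi(u)^2\,du/u=1$. For $\lambda>0$, define

$$
A_\lambda(t)=\int\psi(\xi/\lambda)\,\mathrm i\xi\,\hat\zeta(\xi)e^{\mathrm i\xi t}d\xi,\qquad
g_1=2\,\mathrm{Re}\int_0^\infty[A_\lambda,A_\lambda]\frac{d\lambda}\lambda .
$$

Since $\zeta$ is real, Plancherel's theorem gives

$$
2\int_0^\infty\|A_\lambda\|_{L^2}^2\frac{d\lambda}\lambda=\|\dot\zeta\|_{L^2}^2 .
$$

Fix $\lambda$ and write $[A_\lambda,A_\lambda]=e^{2\mathrm i\lambda t}q(t)$. The function $e^{-\mathrm i\lambda t}A_\lambda$ has frequencies in $[-r\lambda,r\lambda]$. Cauchy–Schwarz and Plancherel then give

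$$
\|q\|_{L^1}\le\|A_\lambda\|_{L^2}^2,\qquad\|\dot q\|_{L^1}\le2r\lambda\|A_\lambda\|_{L^2}^2 .
$$

Partition $\mathbb R$ into intervals $I$ of length $\pi/\lambda$. Let $t_I$ minimize $|q|$ on the closure of $I$. The mean of $|\mathrm{Re}(e^{2\mathrm i\lambda t}q(t_I))|$ over $I$ is $\frac2\pi|q(t_I)|$, and $|q(t)-q(t_I)|\le\int_I|\dot q|$ on $I$. Summing over the intervals,

$$
\big\|\mathrm{Re}[A_\lambda,A_\lambda]\big\|_{L^1}\le\frac2\pi\|q\|_{L^1}+\frac\pi\lambda\|\dot q\|_{L^1}\le\Big(\frac2\pi+\varepsilon\Big)\|A_\lambda\|_{L^2}^2 .
$$

Integrating in $\lambda$ gives $\|g_1\|_{L^1}\le(\frac2\pi+\varepsilon)\|\dot\zeta\|_{L^2}^2$.

**Step 2: The remainder.** Define

$$
m(\xi,\xi')=\mathbf 1_{\{\xi\xi'>0\}}\int_0^\infty\psi(|\xi|/\lambda)\psi(|\xi'|/\lambda)\frac{d\lambda}\lambda .
$$

This function is homogeneous of degree zero and vanishes unless $\xi/\xi'\in[1/3,3]$. It is smooth away from the origin, and $m(\xi,\xi)=1$ for $\xi\neq0$. By Fubini's theorem,

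$$
\begin{aligned}
(g-g_1)(t)&=-\iint\xi\xi'(1-m)\,[\hat\zeta(\xi),\hat\zeta(\xi')]\,e^{\mathrm i(\xi+\xi')t}\,d\xi\,d\xi',\\
W_\zeta(t,t')&=\iint\mathrm i(\xi'-\xi)\,[\hat\zeta(\xi),\hat\zeta(\xi')]\,e^{\mathrm i\xi t+\mathrm i\xi't'}\,d\xi\,d\xi'.
\end{aligned}
$$

The ratio of the two multipliers is

$$
\Lambda(\xi,\xi')=\frac{\mathrm i\,\xi\xi'\,(1-m(\xi,\xi'))}{\xi'-\xi}.
$$

Since $1-m$ is smooth and vanishes on the diagonal, $\Lambda$ extends smoothly to $\mathbb R^2\setminus\{0\}$. It is homogeneous of degree one.

Choose $\vartheta\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\sum_{j\ge0}\vartheta(2^jp)=1$ for $p\in[-1,1]^2\setminus\{0\}$. On this set,

$$
\Lambda(p)=\sum_{j\ge0}2^{-j}(\Lambda\vartheta)(2^jp).
$$

The function $\Lambda\vartheta$ is smooth and compactly supported, so it is the Fourier transform of an integrable kernel. Dilating a multiplier preserves the $L^1$ norm of its kernel, and the weights $2^{-j}$ are summable. Hence there is $\kappa\in L^1(\mathbb R^2)$, depending only on $\varepsilon$, such that

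$$
\Lambda(\xi,\xi')=\iint\kappa(u,u')e^{\mathrm i(u\xi+u'\xi')}\,du\,du'\quad\text{on }[-1,1]^2\setminus\{0\}.
$$

Therefore $(g-g_1)(t)=\iint\kappa(u,u')W_\zeta(t+u,t+u')\,du\,du'$. This gives $\|g-g_1\|_{L^1}\le\|\kappa\|_{L^1}\Omega(\zeta)$, which together with Step 1 proves the lemma. ∎

## C. Proofs of Theorems 5.1 and 5.2

### C.1 Proof Overview

Translate a saddle point to $0$, and assume $\ell:=\eta L\le1$. In this appendix $z_{-1}$ is arbitrary, so that the estimates can be restarted at any round. Constants $C$ depend only on $\beta,\rho,B$, and constants $C_\varepsilon$ may also depend on $\varepsilon$. Define

$$
\Delta_n=z_{n+1}-z_n,\qquad Z_n=z_n+\tau\Delta_{n-1},
$$

$$
V_n=(P_n,Q_n)=\eta\big(-\nabla_xf(x_n,\hat y_n),\ \nabla_yf(\hat x_n,y_n)\big).
$$

Then (HB) gives

$$
\Delta_n=\beta\Delta_{n-1}+(1-\beta)V_n,\qquad Z_{n+1}=Z_n+V_n.
\tag{8}
$$

Let $G_n=f(\hat x_n,0)-f(0,\hat y_n)\ge0$ and $R_n=\|z_n\|+\|\Delta_{n-1}\|/\ell$. Fix a horizon $N\ge1$, and put

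$$
S=\sum_{n=0}^{N-1}\|V_n\|^2,\qquad U=S+R_0^2 .
$$

All the upper bounds follow from one estimate.

**Proposition C.1.** *For each $\varepsilon\in(0,1)$ there is $\ell_0=\ell_0(\beta,\rho,B,\varepsilon)>0$ such that, for $\ell\le\ell_0$, every $f\in\mathcal G_L$ and every $(\rho,B)$-schedule,*

$$
\|Z_N\|^2+2\eta\sum_{n<N}G_n+(\Gamma-2\varepsilon)S\le\|Z_0\|^2+\varepsilon R_0^2 .
$$

Section C.2 proves a discrete version of (1). Section C.3 bounds a discrete version of $\Omega$. Section C.4 combines these with Lemma 5.3 to prove the proposition. In these three sections, sums run over $0\le n<N$ unless indicated otherwise.

### C.2 The Energy Inequality

A recurrence $a_n=\beta a_{n-1}+b_n$ satisfies $\|a\|_{\ell^2}\le(\|a_{\rm initial}\|+\|b\|_{\ell^2})/(1-|\beta|)$. Applied to (8), this gives

$$
\sum_{n=-1}^{N-1}\|\Delta_n\|^2\le C(S+\|\Delta_{-1}\|^2)\le CU.
\tag{9}
$$

Since $\nabla f$ is $L$-Lipschitz and vanishes at $0$,

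$$
\|V_n\|\le C\ell(\|z_n\|+\|\Delta_{n-1}\|),\qquad
\|V_{n+1}-V_n\|\le2\ell(\|\Delta_n\|+\|\Delta_{n+1}\|).
\tag{10}
$$

For the first bound, estimate the first mover's gradient and displacement, and then the other player's gradient.

Let $e_n=\Delta_{n-1}-V_n$. Then $\Delta_n=V_n+\beta e_n$ and $e_{n+1}=\beta e_n+V_n-V_{n+1}$. Also $\|e_0\|\le C\ell R_0$. By (9) and (10),

$$
\sum\|e_n\|^2\le C\ell^2U.
\tag{11}
$$

Apply convexity and smoothness to $f(\cdot,\hat y_n)$ at $x_n$, and concavity and smoothness to $f(\hat x_n,\cdot)$ at $y_n$. For all $x$ and $y$, we obtain

$$
\begin{aligned}
\langle P_n,x-\hat x_n\rangle&\ge\eta f(\hat z_n)-\eta f(x,\hat y_n)-\tfrac\ell2\|\Delta_n\|^2,\\
\langle Q_n,y-\hat y_n\rangle&\ge\eta f(\hat x_n,y)-\eta f(\hat z_n)-\tfrac\ell2\|\Delta_n\|^2 .
\end{aligned}
\tag{12}
$$

Adding these at $(x,y)=0$ gives $\langle V_n,\hat z_n\rangle\le-\eta G_n+\ell\|\Delta_n\|^2$.

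Next, write $Z_n=\hat z_n-(\hat z_n-z_n)+\tau(V_n+e_n)$. Up to an error of at most $\|V_n\|\|e_n\|$, the product $\langle V_n,\hat z_n-z_n\rangle$ equals $\|P_n\|^2$, $\|Q_n\|^2$ or $0$ for $s_n=+1$, $-1$ or $0$. With $g_n=[V_n,V_n]$, expanding $\|Z_n+V_n\|^2$ therefore yields

$$
\begin{aligned}
\|Z_{n+1}\|^2-\|Z_n\|^2+2\eta G_n\le{}&(2\tau+1-|s_n|)\|V_n\|^2-s_ng_n\\
&+C\|V_n\|\|e_n\|+2\ell\|\Delta_n\|^2.
\end{aligned}
\tag{13}
$$

By (9) and (11), the last two terms sum to at most $C\ell U$. In particular,

$$
\max_{0\le n\le N}\big(\|Z_n\|^2+\|z_n\|^2\big)\le CU.
\tag{14}
$$

Let $\tilde V_n=V_n$ for $0\le n<N$, and $\tilde V_n=0$ otherwise. By (10) and (14), both $\|V_0\|$ and $\|V_{N-1}\|$ are at most $C\ell\sqrt U$. Together with (9) and (10), this gives

$$
\sum_{n\in\mathbb Z}\|\tilde V_n-\tilde V_{n-1}\|^2\le C\ell^2U.
\tag{15}
$$

We now account for the simultaneous rounds. Let $w_n=\|\tilde V_n\|^2-|[\tilde V_n,\tilde V_n]|\ge0$. For $0\le n<N$,

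$$
(1-|s_n|)\|V_n\|^2-s_ng_n\le|g_n|+\mathbf 1_{\{s_n=0\}}w_n.
$$

For each level $t>0$, apply Definition 2.1 to each maximal interval in $\{n:w_n>t\}$, and integrate over $t$. The result is

$$
\sum_{s_n=0}w_n\le\rho\sum w_n+\frac B2\sum_{n\in\mathbb Z}|w_n-w_{n-1}|\le\rho\sum w_n+C\ell U.
$$

The last step uses $|w_n-w_{n-1}|\le2\|\tilde V_n-\tilde V_{n-1}\|(\|\tilde V_n\|+\|\tilde V_{n-1}\|)$ and (15). Summing (13), we conclude that

$$
\|Z_N\|^2+2\eta\sum G_n\le\|Z_0\|^2+(2\tau+\rho)S+(1-\rho)\sum|g_n|+C\ell U.
\tag{16}
$$

### C.3 Comparing Distant Rounds

Let $Z(t)$ be the piecewise linear interpolation of $Z_0,\dots,Z_N$. For $0\le i<N$, put $d_i=\max_{t\in[i,i+1]}\|Z(t)-\hat z_i\|$. Then $d_i\le\|V_i\|+|\tau|\|\Delta_{i-1}\|+\|\Delta_i\|$, so $\sum d_i^2\le CU$. Define

$$
M(i,j)=\langle P_j,\hat x_i\rangle+\langle Q_i,\hat y_j\rangle .
$$

**Lemma C.2.** *For every integer $k$, we have $\sum_i|M(i,i+k)|\le CU$, where the sum is over those $i$ with $0\le i,\,i+k<N$.*

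*Proof.* Introduce an index $*$ for the saddle point. Set $\hat z_*,Z_*,V_*,\Delta_*,d_*$ to zero, and let $*+1=*$. Inequalities (12) hold for this index too. Define

$$
D(i,j)=\langle P_j,\hat x_i-\hat x_j\rangle+\langle Q_i,\hat y_j-\hat y_i\rangle+\eta f(\hat z_i)-\eta f(\hat z_j).
$$

Add the first inequality of (12), at index $j$ with $x=\hat x_i$, to the second, at index $i$ with $y=\hat y_j$. The mixed value $f(\hat x_i,\hat y_j)$ cancels, leaving

$$
D(i,j)\ge-c_{ij},\qquad c_{ij}=\tfrac\ell2(\|\Delta_i\|^2+\|\Delta_j\|^2).
$$

The same bound holds for $D(j,i)$, so $|D(i,j)|\le D(i,j)+D(j,i)+3c_{ij}$.

We have $D(i,j)+D(j,i)=-\langle V_i-V_j,\hat z_i-\hat z_j\rangle$. Replacing $\hat z_i$ and $\hat z_j$ by the midpoints $Z_i+V_i/2$ and $Z_j+V_j/2$ gives

$$
|D(i,j)|\le\tfrac12\|Z_i-Z_j\|^2-\tfrac12\|Z_{i+1}-Z_{j+1}\|^2+(\|V_i\|+\|V_j\|)(d_i+d_j)+3c_{ij}.
$$

Sum this over the pairs $(i,i+k)$. The first two terms telescope and are bounded by (14). The other terms sum to at most $CU$ by Cauchy–Schwarz and (9). The same argument applies to the pairs $(i,*)$ and to the pairs $(*,j)$. The lemma now follows from the identity

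$$
M(i,j)=D(i,j)-D(i,*)-D(*,j).\qquad∎
$$

### C.4 Proof of Proposition C.1

Set $\omega=\ell^{2/3}$. Extend $Z(t)$ to a continuous function on $\mathbb R$ that is linear on the two end intervals $[-1/\omega,0]$ and $[N,N+1/\omega]$, and zero beyond them. Let $v(t)=\tilde V_{\lfloor t\rfloor}$. By (14),

$$
\|v\|_{L^2}^2=S,\qquad\|\dot Z-v\|_{L^2}^2\le C\omega U.
$$

**Bounding $\Omega(Z)$.** Fix a lag $u$. Suppose first that $t$ and $t+u$ lie in $[0,N)$, and put $i=\lfloor t\rfloor$ and $j=\lfloor t+u\rfloor$. For almost every such $t$,

$$
|W_Z(t,t+u)-M(i,j)+M(j,i)|\le d_i\|V_j\|+d_j\|V_i\|.
$$

The difference $j-i$ takes at most two values. By Lemma C.2 and Cauchy–Schwarz, these $t$ contribute at most $CU$ to $\int|W_Z(t,t+u)|\,dt$.

The set of $t$ for which $t$ or $t+u$ lies in an end interval has measure at most $4/\omega$. Its contribution is at most

$$
2\sup_t\|Z(t)\|\,(4/\omega)^{1/2}\,\|\dot Z\|_{L^2}\le C\omega^{-1/2}U.
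$$

For all other $t$, the integrand vanishes. Hence $\Omega(Z)\le C\omega^{-1/2}U$.

**Smoothing.** Fix a real Schwartz function $\Phi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put $\Phi_\omega(t)=\omega\Phi(\omega t)$ and $\zeta=\Phi_\omega*Z$. Then $\zeta$ satisfies the hypotheses of Lemma 5.3. Since $W_\zeta=(\Phi_\omega\otimes\Phi_\omega)*W_Z$,

$$
\omega\,\Omega(\zeta)\le\omega\|\Phi\|_{L^1}^2\Omega(Z)\le C\ell^{1/3}U.
$$

By (15), $\|v(\cdot-u)-v\|_{L^2}\le C(1+|u|)\ell\sqrt U$ for every $u$. Integrating this against $|\Phi_\omega(u)|$ gives

$$
\|\dot\zeta-v\|_{L^2}\le\|\Phi_\omega*(\dot Z-v)\|_{L^2}+\|\Phi_\omega*v-v\|_{L^2}\le C\Big(\sqrt\omega+\frac\ell\omega\Big)\sqrt U\le C\ell^{1/3}\sqrt U.
$$

Thus replacing $\dot\zeta$ by $v$ changes each of the two integrals in Lemma 5.3 by at most $C\ell^{1/3}U$. That lemma yields

$$
\sum|g_n|=\int|[v,v]|\,dt\le\Big(\frac2\pi+\varepsilon\Big)S+C_\varepsilon\ell^{1/3}U.
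$$

Substituting into (16), we obtain

$$
\|Z_N\|^2+2\eta\sum G_n\le\|Z_0\|^2-(\Gamma-\varepsilon)S+C_\varepsilon\ell^{1/3}(S+R_0^2).
$$

Choosing $\ell_0\le1$ with $C_\varepsilon\ell_0^{1/3}\le\varepsilon$ completes the proof. ∎

### C.5 Proof of Theorem 5.1

**Lower bounds.** Fix $h$, and apply Theorem 4.1 with $a=0$. For large $K$ the game lies in $\mathcal G_L$, and $h^2\|\nabla f(z)\|^2=(1-\beta)^2\delta^2\|z\|^2$. Therefore

$$
\mathcal S(h)\ge(1-\beta)^2e^{-C\delta}\,\delta^2\sum_{n\ge0}e^{-n\delta^2(\Gamma+C\delta)} .
$$

If $\Gamma<0$, the series diverges for large $K$. If $\Gamma\ge0$, the right side is at least $(1-\beta)^2e^{-C\delta}/(\Gamma+C\delta)$. Letting $K\to\infty$ proves part 1 and the lower bound in part 2.

**Upper bound.** Let $\Gamma>0$ and $0<\varepsilon<\Gamma/2$. Since $z_{-1}=z_0$, we have $\|Z_0\|=R_0=\|z_0\|$. For $\ell\le\ell_0$, Proposition C.1 gives $S\le(1+\varepsilon)\|z_0\|^2/(\Gamma-2\varepsilon)$ for every $N$.

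Also, $\eta\|\nabla f(z_n)\|\le\|V_n\|+\ell\|\Delta_n\|$, and $\sum_{n<N}\|\Delta_n\|^2\le CS$ by (9). Hence

$$
\mathcal S(h)\le(1-\beta)^2(1+C\ell)^2\,\frac{1+\varepsilon}{\Gamma-2\varepsilon}.
\tag{17}
$$

Let $h\to0$ and then $\varepsilon\to0$. ∎

### C.6 Proof of Theorem 5.2

Take $\varepsilon=\Gamma/4$ and $\ell\le\ell_0$. The bound on the average slope follows from (17).

Every tail of a $(\rho,B)$-schedule is again a $(\rho,B)$-schedule. We may therefore restart Proposition C.1 and (9) at any round $m$, obtaining

$$
\sup_{n\ge m}\|z_n\|^2+\sum_{n\ge m}\big(\|V_n\|^2+\|\Delta_{n-1}\|^2+\eta G_n\big)\le CR_m^2 .
\tag{18}
$$

Thus $z_n$ is bounded, $\Delta_n\to0$ and $\nabla f(z_n)\to0$. Any cluster point is stationary, and hence is a saddle point. Take this saddle point as the origin in (18). Then $R_m\to0$ along a subsequence, so the whole sequence converges to it.

Finally, suppose that $f$ is $\mu$-SCSC. Then $G_n\ge\frac\mu2\|\hat z_n\|^2$. Since $\|z_n\|\le\|\hat z_n\|+\|\Delta_n\|$ and $\eta\mu\le1$, estimate (18) gives $\sum_{n\ge m}\|z_n\|^2\le CR_m^2/(\eta\mu)$. By (9) and the first bound in (10),

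$$
\ell^{-2}\sum_{n\ge m}\|\Delta_{n-1}\|^2\le CR_m^2+C\sum_{n\ge m}\big(\|z_n\|^2+\|\Delta_{n-1}\|^2\big)\le\frac{CR_m^2}{\eta\mu}.
$$

Hence $\sum_{n\ge m}R_n^2\le AR_m^2$, where $A=C/(\eta\mu)\ge1$. Among the $\lceil2A\rceil$ rounds following any round $m$, one must have $R_n^2\le R_m^2/2$. Iterating this and applying the supremum bound in (18) gives

$$
\|z_n\|^2\le C\,2^{-\lfloor n/\lceil2A\rceil\rfloor}R_0^2 .
$$

Since $R_0=\|z_0-z^*\|$ and $\eta=h/(1-\beta)$, this is the claimed linear rate. ∎
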